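\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defn}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newcommand{\sump}{\sideset{}{'}\sum}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}

\title{Transients of asymmetric platoons with unequal and nonlinear friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $N$ vehicles with friction, integral control and a nearest-neighbor coupling that is symmetric in position and favors the predecessor in velocity. For identical vehicles with linear friction, Herman, Martinec and Veerman derived wave-like transients from two conjectures and an assumption of stability. We prove their formulas without these hypotheses and extend the theory to unequal vehicles and nonlinear friction. For the extension, the slope of each friction law must exceed the stability threshold of the circular system, and an explicit condition is imposed at the rear end. The platoon is then globally asymptotically stable, and a start of the leader causes errors of order at most $N$. With linear friction the trajectories stay for all time within $O(\sqrt{N\Delta})$ of an averaged wave, where $\Delta\ge1$ measures the accumulated deviation of the frictions from their average. This order is exact for bounded $\Delta$. With convex frictions whose average is smooth and strongly convex, the trajectories stay within $O(N^{2/3}\Delta^{1/3})$ of a solution of a quasilinear wave equation. This holds during the first round trip of the signal, and for all time under an explicit inequality that excludes shocks.
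\end{abstract}
\end{frontmatter}

\section{Introduction}

When the leader of a long platoon starts to move and each vehicle senses only its two neighbors, the information has to travel along the formation. The size of the resulting transient depends on how a vehicle weighs the front and rear errors. Equal weights give slowly decaying oscillations. The same asymmetry in position and velocity gives errors that grow exponentially with the number of vehicles \cite{TVS}.

A better choice is to weigh positions equally and velocities unequally. Its transients were described for double integrators in \cite{CHV}, and for vehicles with linear friction and integral control by Herman, Martinec and Veerman \cite{HMV}. Both papers compute signal velocities on a circle and transfer them to the line by means of conjectures. Their computation uses the Fourier transform, which needs identical, linear vehicles. In practice friction differs between vehicles and contains aerodynamic drag.

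In this paper we work directly on the line, with a Lyapunov function that allows each vehicle its own mass and its own nonlinear friction. Its dissipation in the interior is positive exactly under the stability condition of the circle, applied to the least slope of the friction. Under this condition and a condition at the rear end (Definition~\ref{def:adm}), we prove global stability and a linear bound on the transient (Theorem~\ref{thm:stab}).

We then use the same function to measure the distance between the platoon and a wave. For unequal linear frictions this gives the formulas of \cite{HMV} with the mean friction, together with an error bound (Theorem~\ref{thm:lin}). The theorem of \cite{HMV} follows in its whole parameter range, without its conjectures. For convex frictions the limit is a quasilinear wave equation (Theorem~\ref{thm:nonlin}). If the velocity asymmetry is strong enough compared with the nonlinearity, this description is valid for all time and gives a nonlinear version of the attenuation law.

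\section{Model of the vehicles}

The vehicles are indexed by $0,\dots,N$, and $x_i$ is the displacement of vehicle $i$ from its place in the formation at rest. The leader moves as $x_0(t)=t$ for $t\ge0$. The followers obey
\begin{equation}
m_i\ddot x_i+f_i(\dot x_i)=u_i,\qquad \dot u_i=\epsilon_i .
\label{eq:model}
\end{equation}
We use the controller of \cite{HMV}, with gains $g_x,g_v>0$, position asymmetry $\rho_x=1/2$ and velocity asymmetry $\rho_v$. Put
\[
\beta=1-2\rho_v,\qquad \kappa=g_x/2,\qquad \nu=g_v/2,\qquad \gamma=g_v\beta,\qquad b=g_x/g_v .
\]
The regulation errors are
\begin{align*}
\epsilon_i&=\kappa(x_{i-1}-2x_i+x_{i+1})+\nu(\dot x_{i-1}-2\dot x_i+\dot x_{i+1})+\tfrac\gamma2(\dot x_{i-1}-\dot x_{i+1}),\quad i<N,\\
\epsilon_N&=2\kappa(x_{N-1}-x_N)+(2\nu+\vartheta\gamma)(\dot x_{N-1}-\dot x_N).
\end{align*}
The value $\vartheta=0$ is the regular boundary condition of \cite{HMV}. We also allow $\vartheta=1$, which changes one gain of the last vehicle. The \emph{transient} is the solution with $x_i(0)=\dot x_i(0)=u_i(0)=0$ for $i\ge1$.

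We assume that there are positive constants $m_*,a_*,K$ such that
\begin{equation}
m_*\le m_i\le1,\quad f_i(0)=0,\quad f_i'\ge a_*,\quad f_i'(0)\le K,\quad f_i'\text{ is $K$-Lipschitz on }\mathbb R .
\label{eq:standing}
\end{equation}
Examples are $a_iv+q_iv|v|$ and $a_iv+q_iv_+^2$ with $q_i\ge0$, where $v_\pm=\max(\pm v,0)$. We call the platoon \emph{uniform} if $m_i=1$ and $f_i(v)=av$ for all $i$. This is the case considered in \cite{HMV}.

Let $y_i=x_i-x_0$, $v=\dot y$ and $M=\operatorname{diag}(m_i)$. On $\mathbb R^N$ define $(Dv)_i=v_i-v_{i-1}$ with $v_0=0$, and
\[
(D^*p)_i=p_i-p_{i+1},\quad (Jp)_i=\tfrac12(p_i+p_{i+1})\quad(i<N),\qquad (D^*p)_N=2p_N,\quad (Jp)_N=\vartheta p_N .
\]
With $p=Dy$ and $\alpha(v)=\operatorname{diag}(f_i'(1+v_i))$, differentiation of (\ref{eq:model}) gives the \emph{path system}
\begin{equation}
\dot p=Dv,\qquad M\ddot v+\alpha(v)\dot v+D^*(\kappa p+\nu Dv)+\gamma JDv=0 .
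\label{eq:path}
\end{equation}
Its state is $(p,v,\dot v)$. The transient starts from $p_i=0$, $v_i=-1$, $\dot v_i=0$.

In a primed sum the term with index $N$ is halved. We write $\ip uv=\sum' u_iv_i$ with norm $\|\cdot\|$, and $u\cdot v$ for the Euclidean product with norm $|\cdot|$. Then $\ip{D^*p}v=p\cdot Dv$. The letters $c,C$ denote positive constants that may depend on $g_x,g_v,\beta,m_*,a_*,K$. They do not depend on $N$ or on the choice and order of the vehicles.

\section{Relation to previous works}

For the uniform platoon, \cite[Thm.~4]{HMV} shows that the circular system is stable for all $N$ when
\begin{equation}
a>a_c:=b+|\beta|\sqrt{2g_v}=b+|\gamma|/\sqrt\nu .
\label{eq:ac}
\end{equation}
Its signal velocities are $c_\pm=(\gamma\pm\sqrt{\gamma^2+4a\kappa})/(2a)$. We will use
\begin{equation}
\sigma=\frac{\sqrt{\gamma^2+4a\kappa}}{2\kappa},\qquad \lambda_\pm=\frac1{|c_\pm|}=\sigma\mp\frac\gamma{2\kappa},\qquad r=\frac{\lambda_+}{\lambda_-}=\frac{|c_-|}{c_+}.
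\label{eq:slow}
\end{equation}
Note that $\lambda_+$ and $-\lambda_-$ are the roots of $\kappa\lambda^2+\gamma\lambda=a$.

Let $T$ be the first positive zero of $x_0-x_N$, and let $A_k$ be the maximum of $|x_0-x_N|$ on $[(k-1)T,kT]$. The main result \cite[Thm.~6]{HMV} states that, as $N\to\infty$,
\begin{equation}
A_1\sim N/c_+,\qquad A_{k+1}/A_k\to|c_-|/c_+,\qquad T\sim N(1/c_++1/|c_-|).
\label{eq:HMV}
\end{equation}
Besides (\ref{eq:ac}), it assumes that the path system is asymptotically stable. It also assumes two conjectures from \cite{CHV}: the path and the circle behave alike away from the ends, and instability of the circle makes the path flock unstable. Here \emph{flock stable} means asymptotically stable with $\sup_t|x_0-x_N|$ subexponential in $N$.

Among later works, \cite{HKA} proves disturbance bounds for heterogeneous linear double integrators with asymmetric velocity coupling. We use its observation that the asymmetric term telescopes into a damping at the boundary. The wave transfer functions of Sec.~\ref{sec:uniform} come from \cite{MHS}. Linear flocks of unequal agents are treated in \cite{BV,LV} by periodic boundary conditions, and \cite{LV} finds an averaged signal velocity for symmetric coupling. String stability of nonlinear heterogeneous platoons is studied in \cite{MRS}, with a protocol that includes a coupling to the leader. These works do not prove (\ref{eq:HMV}).

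Several of our tools are known from other settings. The multiplier $v+\tau\dot v$ is standard for equations of third order in time \cite{KLM}. The relative energy method, with its favorable sign on rarefactions, is due to Dafermos and DiPerna \cite{Daf,DiP}. The Riccati equation along characteristics is due to Lax \cite{Lax}, and Greenberg and Li \cite{GL} showed that boundary damping prevents shocks for small smooth data. Wave limits of Hamiltonian chains are proved in \cite{BHO} for random masses and in \cite{EO} for nonlinear springs with noise.

\subsection{Conditions on the parameters}

\begin{defn}\label{def:adm}
A platoon satisfying (\ref{eq:standing}) is \emph{admissible} if $\beta\ge0$, $a_*>a_c$, and one of the following holds:
\begin{enumerate}
\item[(R1)] $\vartheta=1$;
\item[(R2)] $\vartheta=0$ and $\beta\le2(a_*-b)/(a_*+b)$;
\item[(R3)] $\vartheta=0$, $\beta>0$, the platoon is uniform with $a=a_*$, and $N\ge N_0$, where $N_0$ is given by Lemma~\ref{lem:gain}.
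\end{enumerate}
\end{defn}

Thus every sufficiently long uniform platoon with $\beta\ge0$ and $a>a_c$ is admissible. In cases (R1) and (R2) the length is arbitrary.

\section{Analysis of the path system}

\subsection{Waves in the uniform platoon}\label{sec:uniform}

This subsection handles case (R3) and shows that the conditions on $\beta$ and $a_*$ cannot be relaxed, except possibly at $a_*=a_c$. Put $F_\pm=\kappa+(\nu\pm\gamma/2)s$ and $W=s^3+as^2+F_++F_-$. In the Laplace domain the interior equations of the uniform platoon are
\begin{equation}
F_+x_{i-1}-Wx_i+F_-x_{i+1}=0 .
\label{eq:rec}
\end{equation}
The sequence $x_i=e^{-s\lambda i}$ is a solution if
\[
s+a=(\kappa+\nu s)\frac{2\cosh s\lambda-2}{s^2}+\gamma\frac{\sinh s\lambda}{s}.
\]
At $s=0$ this equation has the simple roots $\lambda_+$ and $-\lambda_-$. The implicit function theorem gives solutions $\mu_+^i$ and $\mu_-^{-i}$ of (\ref{eq:rec}), analytic near $s=0$, with
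\begin{equation}
\log\mu_\pm=-\lambda_\pm s+d_\pm s^2+O(s^3),\qquad d_\pm=\frac{\nu\lambda_\pm^2-1}{2\kappa\sigma}.
\label{eq:mu}
\end{equation}

\begin{lem}\label{lem:gain}
Consider the uniform platoon with $\vartheta=0$, $\beta>0$, $a>a_c$ and the leader at rest. There is $N_0$ such that for $N\ge N_0$ the transfer function from a signal added to $\epsilon_N$ to $\dot x_N-\dot x_{N-1}$ is bounded by $C$ in $\operatorname{Re}s\ge0$.
\end{lem}

\begin{proof}
Let $\Omega=\{\operatorname{Re}s\ge0,\ s\ne0\}$. We first recall the stability of the circle. For $z=e^{\imath\phi}$ and $q=2-2\cos\phi$,
\[
W-F_+z^{-1}-F_-z=s^3+as^2+(\kappa+\nu s)q+\imath\gamma s\sin\phi .
\]
A root $s=\imath\omega\ne0$ requires $\omega^2=\nu q$ and $(a-b)\omega=-\gamma\sin\phi$. Since $\sin^2\phi\le q$, this contradicts (\ref{eq:ac}). The root $s=0$ occurs only for $z=1$, where the roots are $0,0,-a$. For $z=-1$ the cubic is Hurwitz because $a>b$. By continuity there is no root in $\Omega$ when $|z|=1$.

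For large $s$ the polynomial $Wz-F_+-F_-z^2$ has exactly one zero in the unit disc. The same then holds on all of $\Omega$, so the polynomial factors as $Q(z-\mu_+)(1-\mu_-z)$ with $Q\ne0$ and $|\mu_\pm|<1$. That is,
\[
F_\pm=Q\mu_\pm,\qquad W=Q(1+\mu_+\mu_-).
\]
These functions are continuous on $\Omega$. At infinity $\mu_\pm\to0$ and $Q\sim s^3$. Near $0$ they agree with (\ref{eq:mu}), since they do so for small positive $s$, and $Q\to\kappa$.

The solutions of (\ref{eq:rec}) with $x_0=0$ are the multiples of $\mu_-^{N-i}-\mu_+^i\mu_-^N$. The added signal equals $Wx_N-(F_++F_-)x_{N-1}$. Hence the transfer function is
\[
\frac sQ\cdot\frac{1-\mu_-+\mu_+^{N-1}\mu_-^N(1-\mu_+)}{1-\mu_-^2+\mu_+^{N-1}\mu_-^{N+1}(1-\mu_+^2)} .
\]
The second numerator has modulus at most $4$. As $s\to0$ we have $(1-\mu_+^2)/(1-\mu_-^2)\to r<1$. So on some set $\Omega\cap\{|s|\le s_0\}$ the second denominator has modulus at least $c|s|$, for every $N$. On the rest of $\Omega$ we have $|\mu_\pm|\le1-c$ and $|s/Q|\le C$, and that denominator is bounded away from zero for large $N$.
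\end{proof}

\begin{lem}\label{lem:sharp}
Consider the uniform platoon with $a>0$ and $N$ large. If $\beta<0$, it is unstable. If $\beta>0$ and $a<a_c$, then $\sup_t|x_0-x_N|\ge e^{cN}$.
\end{lem}

\begin{proof}
Insert $x_i=\mu_+^{i-N}+\Gamma\mu_-^{N-i}$ into the equation of the last vehicle and divide by $s$. By (\ref{eq:mu}) this determines a function $\Gamma(s)$, analytic near $0$ and independent of $N$, with $\Gamma(0)=r$. Near $0$ the transfer function from $x_0$ to $x_N$ is therefore
\[
G_N=\frac{1+\Gamma}{\mu_+^{-N}+\Gamma\mu_-^N}.
\]
For $s=z/N$ the function $1+\Gamma(\mu_+\mu_-)^N$ tends locally uniformly to $1+re^{-2\sigma z}$. If $\beta<0$, then $r>1$ and the limit has a zero with $\operatorname{Re}z>0$. By Hurwitz's theorem $G_N$ has an unstable pole.

If $\beta>0$ and $a<a_c$, then $\lambda_+<\nu^{-1/2}$, so $d_+<0$. Also $d_+/\lambda_+<d_-/\lambda_-$, because $\nu\lambda-1/\lambda$ increases with $\lambda$. Choose $\theta>0$ between $-d_-/\lambda_-$ and $-d_+/\lambda_+$. At $s=\imath\omega+\theta\omega^2$ we have $\log|\mu_\pm|=-(\lambda_\pm\theta+d_\pm)\omega^2+O(\omega^3)$. For a small fixed $\omega$ this gives $|\mu_-|<1<|\mu_+|$, so $|G_N(s)|$ grows exponentially. The Laplace transform of $x_0-x_N$ is $(1-G_N)/s^2$, and its modulus is at most $\sup_t|x_0-x_N|/\operatorname{Re}s$.
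\end{proof}

\begin{rem}
For $\vartheta=0$, condition (\ref{eq:ac}) alone does not give stability at every length. Take $N=2$, $\beta=1$, $a=1.2$ and $g_x=g_v=g\to0$, so that $a_c\to1$. The characteristic equation is $W^2=g^2(1+s)/2$. The branch $W=-g\sqrt{(1+s)/2}$ has roots of size $\sqrt g$ with real part
\[
\frac g{2a}\Big(\frac{1+2^{-1/2}}a-1-2^{-3/2}\Big)+O(g^{3/2})>0 .
\]
\end{rem}

\subsection{Stability of the path system}

We compare a solution $(p,v)$ of (\ref{eq:path}) with a pair of $\mathbb R^N$-valued functions $(P,V)$, where $P$ is locally Lipschitz and $V$ is $C^2$. The residual $e=(e^1,e^2)$ of the pair is
\[
e^1=DV-\dot P,\qquad e^2=-M\ddot V-\alpha(V)\dot V-D^*(\kappa P+\nu DV)-\gamma JDV .
\]
Write $\bar p=p-P$, $\bar v=v-V$, $w=\dot{\bar v}$, $\delta=D\bar v$ and $X=(\bar p,\bar v,w)$. With $\tau=2/(a_*+b)$, define the relative energy
\begin{equation}
H=\sump_i\int_0^{\bar v_i}s\,f_i'(1+V_i+s)\,ds+\ip{M\bar v}w+\frac\tau2\ip{Mw}w+\frac\kappa2|\bar p|^2+\tau\kappa\,\bar p\cdot\delta+\frac{\tau\nu}2|\delta|^2 .
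\label{eq:H}
\end{equation}
Each integral is at least $a_*\bar v_i^2/2$. For $a_*>b$ we have $\tau a_*>1\ge m_i$ and $\tau\kappa<\nu$, so $H\ge c\|X\|^2$. Conversely, $H\le C\|X\|^2$ if the $f_i$ are linear or if all $|v_i|,|V_i|\le1$.

\begin{lem}\label{lem:energy}
Let the platoon be admissible. If all $f_i$ are linear or if $V=0$, put $\omega=0$. Otherwise assume that all $f_i$ are convex, and put $\omega=\max_i(\dot V_i)_-+\max_i\dot V_i^2$. Then
\begin{equation}
\|X(t)\|^2+\int_0^t\big(\|w\|^2+|\delta|^2\big)\le C\exp\Big(C\int_0^t\omega\Big)\Big[H(0)+\Big(\int_0^t\|e\|\Big)^2\Big].
\label{eq:energy}
\end{equation}
\end{lem}

\begin{proof}
The differences satisfy
\begin{equation}
\dot{\bar p}=\delta+e^1,\qquad M\dot w+\alpha(v)w+D^*(\kappa\bar p+\nu\delta)+\gamma J\delta=e^2-(\alpha(v)-\alpha(V))\dot V .
\label{eq:diff}
\end{equation}
The time derivative of the $i$th integral in (\ref{eq:H}) is
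\[
f_i'(1+v_i)\,\bar v_i\,(w_i+\dot V_i)-\big(f_i(1+v_i)-f_i(1+V_i)\big)\dot V_i .
\]
Pair the second equation of (\ref{eq:diff}) with $\bar v+\tau w$ and use $Dw=\dot\delta$. This yields
\begin{equation}
\dot H+\mathcal D=-\sump_i\dot V_i\Theta_i-\tau\ip w{(\alpha(v)-\alpha(V))\dot V}+\kappa(\bar p+\tau\delta)\cdot e^1+\ip{\bar v+\tau w}{e^2},
\label{eq:Hdot}
\end{equation}
where
\begin{align*}
\Theta_i&=f_i(1+v_i)-f_i(1+V_i)-f_i'(1+V_i)\bar v_i,\\
\mathcal D&=\ip{(\tau\alpha(v)-M)w}w+(\nu-\tau\kappa)|\delta|^2+\tau\gamma\ip w{J\delta}+\gamma\ip{\bar v}{J\delta}.
\end{align*}

We bound $\mathcal D$ from below. Put $\eta=(a_*-b)/(a_*+b)$ and $\theta=\gamma/(\sqrt\nu(a_*-b))$. Then
\[
\tau a_*-1=\eta,\qquad \nu-\tau\kappa=\eta\nu,\qquad \tau\gamma=2\theta\eta\sqrt\nu,
\]
and the condition $a_*>a_c$ says exactly that $\theta<1$. The last term of $\mathcal D$ telescopes:
\[
\ip{\bar v}{J\delta}=\tfrac12\bar v_N\bar v_{N-1}+\tfrac\vartheta2\bar v_N\delta_N\ge-\tfrac18(1-\vartheta)\delta_N^2 .
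\]
Moreover $\|J\delta\|^2\le|\delta|^2-\frac12(1-\vartheta)\delta_N^2$ and $\tau\gamma|\ip w{J\delta}|\le\theta\eta(\|w\|^2+\nu\|J\delta\|^2)$. Together with $\delta_N^2\le|\delta|^2$, these give
\[
\mathcal D\ge\tfrac12(1-\theta)\eta\big(\|w\|^2+\nu|\delta|^2\big)+(1-\vartheta)\Big(\frac{\eta\nu}2-\frac\gamma8\Big)\delta_N^2 .
\]
The last term is nonnegative in cases (R1) and (R2).

The first two terms on the right of (\ref{eq:Hdot}) vanish if the $f_i$ are linear or $V=0$. For convex $f_i$ we have $0\le\Theta_i\le K\bar v_i^2/2$, so the first is at most $C\omega H$. The second is at most $C\|w\|\sqrt{\omega H}$. By Young's inequality,
\begin{equation}
\dot H+c\big(\|w\|^2+|\delta|^2\big)\le C\omega H+C\|e\|\sqrt H+C_0\delta_N^2,
\label{eq:ineq}
\end{equation}
with $C_0=0$ in cases (R1) and (R2). There Gronwall's inequality gives (\ref{eq:energy}).

In case (R3) the system (\ref{eq:diff}) is linear. Let $\tilde X$ solve it with $\vartheta=1$, with the same initial state and the same forcing $e$. The argument above shows that $\tilde X$ satisfies (\ref{eq:energy}). The difference $X-\tilde X$ is the response of the platoon with $\vartheta=0$, starting from the zero state, to the signal $\gamma\tilde\delta_N$ added to $\epsilon_N$. By Lemma~\ref{lem:gain} and Plancherel's theorem, $\int_0^t\delta_N^2\le C\int_0^t\tilde\delta_N^2$. Using this in the integral of (\ref{eq:ineq}) proves (\ref{eq:energy}).
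\end{proof}

\begin{theo}\label{thm:stab}
For every admissible platoon, the equilibrium of (\ref{eq:path}) at the origin is globally asymptotically stable. The transient satisfies, for all $t\ge0$,
\[
|x_0(t)-x_i(t)|\le C\sqrt{iN},\qquad \sum_{i=1}^N(\dot x_i(t)-1)^2\le CN .
\]
In particular, admissible platoons are flock stable.
\end{theo}

\begin{proof}
Apply Lemma~\ref{lem:energy} with $P=V=0$, so that $e=0$. All solutions are bounded and the origin is stable. The function $Dv$ is square integrable and has a bounded derivative, so it tends to zero. On the limit set of a trajectory, which is invariant, we thus have $v\equiv0$. Then $D^*p=0$, so $p=0$.

For the transient, $H(0)\le CN$. Hence $|p|^2+|v|^2\le CN$, and $|y_i|\le\sqrt i\,|p|$.
\end{proof}

\subsection{Signal properties}

Let $f$ be a reference friction law, which plays the role of the average of the $f_i$. We will compare $x_i(t)$ with $Z(i,t)$, where $Z(\xi,t)$ solves
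\begin{equation}
f(Z_t)_t+\gamma Z_{\xi t}=\kappa Z_{\xi\xi},\qquad Z(0,t)=t,\quad Z_\xi(N,t)=0,\quad Z(\xi,0)=Z_t(\xi,0)=0
\label{eq:wave}
\end{equation}
on $0<\xi<N$. The deviation of the platoon from $f$ is measured by
\[
B_i(v)=\sump_{j\ge i}\big(f_j'(v)-f'(v)\big).
\]
The \emph{discrepancy} $\Delta$ is the least number $\ge1$ that bounds every $|B_i|$, and the Lipschitz constant of every $B_i$, on $[0,2]$.

For the laws $f$ used below, $\Delta\le CN$. Take for example $f_i(v)=a_iv+q_iv_+^2$, and let $f$ have the mean coefficients. Then $\Delta=O(1)$ for a periodic sequence $(a_i,q_i)$, and $\Delta=o(N)$ for any bounded sequence whose means converge. For i.i.d.\ bounded coefficients, Kolmogorov's inequality gives $\Delta=O(\sqrt N)$ in probability.

The next lemma turns a smooth wave into a comparison pair. A correction of the spacings absorbs the differences between the vehicles.

\begin{lem}\label{lem:res}
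Let $V,\Pi$ be functions on $[0,N]\times[0,\infty)$ that are $C^2$ in $t$ and have locally Lipschitz first derivatives. Assume that $\Pi_t=V_\xi$ and $V(0,t)=\Pi(N,t)=0$. Assume also that either $|V|\le1$, or $f$ and all $f_i$ are linear. Put
\[
V_i=V(i,t),\qquad P_i=\Pi(i-\tfrac12,t)-\kappa^{-1}B_i(1+V_i)\dot V_i,\qquad \psi=f'(1+V)V_t+\gamma V_\xi-\kappa\Pi_\xi .
\]
Then
\[
|e_i^1|+|e_i^2|\le|\psi(i,t)|+C\Delta\operatorname*{ess\,sup}_{|\xi-i|\le1}\big(|\nabla^2V|+|\Pi_{\xi\xi}|+|\nabla V|^2\big),
\]
where $\nabla=(\partial_\xi,\partial_t)$. In the linear case the term $|\nabla V|^2$ can be omitted.
\end{lem}

\begin{proof}
Write $\approx$ for equality up to the last term of the claimed bound. By Taylor's formula, $(DV)_i\approx V_\xi(i-\frac12,t)=\Pi_t(i-\frac12,t)\approx\dot P_i$. So $e^1_i\approx0$.

Likewise $(D^*DV)_i\approx0$ and $(JDV)_i\approx V_\xi(i,t)$. This includes $i=N$, because $V_\xi(N,t)=\Pi_t(N,t)=0$. For $i<N$ we have $B_i-B_{i+1}=f_i'-f'$ and $B_{i+1}(1+V_{i+1})\dot V_{i+1}\approx B_{i+1}(1+V_i)\dot V_i$. Hence
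\[
\kappa(D^*P)_i\approx-\kappa\Pi_\xi(i,t)-(f_i'-f')(1+V_i)\,\dot V_i .
\]
This also holds for $i=N$, because $\Pi(N,t)=0$ and $2B_N=f_N'-f'$. Since $m_i\ddot V_i\approx0$, adding the terms gives $e_i^2\approx-\psi(i,t)$. The term $|\nabla V|^2$ arises only from the variation of the functions $B_i$, which are constant in the linear case.
\end{proof}

It remains to solve (\ref{eq:wave}). For $f(v)=av$, put $T_*=N(\lambda_++\lambda_-)$. The solution is the sum of reflected waves found in \cite{CHV,HMV},
\begin{equation}
Z(\xi,t)=\sum_{k\ge0}(-r)^k\Big[(t-kT_*-\lambda_+\xi)_++r\big(t-(k+1)T_*+\lambda_-\xi\big)_+\Big].
\label{eq:Zlin}
\end{equation}
Indeed, each term solves the equation, the sum telescopes at $\xi=0$, and $r\lambda_-=\lambda_+$ gives the condition at $\xi=N$.

Now let
\begin{equation}
f\in C^3[0,2],\qquad f'>0,\qquad f''>0 .
\label{eq:fconv}
\end{equation}
Whenever (\ref{eq:fconv}) is assumed, constants may also depend on $f$. Define $\sigma(v)$, $\lambda_\pm(v)$, $c_\pm(v)$ and $r(v)$ by (\ref{eq:slow}) with $a=f'(v)$. The functions $\sigma$, $\lambda_\pm$ and $r$ are nondecreasing for $\beta\ge0$. The condition that will exclude shocks is
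\begin{equation}
r(2)\max_{[0,2]}\Lambda<\min_{[0,2]}\Lambda,\qquad\text{where}\quad \Lambda=\frac{\sigma'}{2\sigma^{3/2}}=\frac{f''}{4\kappa\sigma^{5/2}} .
\label{eq:noshock}
\end{equation}
Define velocities $U_k$ by
\begin{equation}
U_0=0,\qquad \int_1^{U_{k+1}}\frac{dv}{|c_-(v)|}=\int_{U_k}^1\frac{dv}{c_+(v)} .
\label{eq:plateau}
\end{equation}
Since $\lambda_-\ge\lambda_+$ and both are strictly increasing, $1<U_1<2$.

\begin{lem}\label{lem:pde}
Let $\beta\ge0$, and assume (\ref{eq:fconv}) and (\ref{eq:noshock}). Then (\ref{eq:wave}) has a solution $Z(\xi,t)=Nz(\xi/N,t/N)$, with $z$ independent of $N$, with the following properties. The functions $U=Z_t$ and $\Pi=Z_\xi$ are bounded, are locally Lipschitz for $t>0$, vanish for $t\le\lambda_+(0)\xi$, and satisfy
\begin{equation}
0\le U\le U_1,\qquad |\nabla U|+|\nabla\Pi|\le\frac Ct\,e^{-ct/N},\qquad U_t\ge-\frac CN\,e^{-ct/N}.
\label{eq:pdebounds}
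\end{equation}
The velocity $U(N,\cdot)$ equals $U_0,U_1,U_2,\dots$ on successive time intervals of positive length.

Without (\ref{eq:noshock}), all assertions but the last hold for $t\le(2\sigma(0)+c)N$.
\end{lem}

\begin{proof}
By scaling we may take $N=1$. Extend $f$ to a $C^3$ function on $\mathbb R$ with $f'$ between two positive constants. Put $\Phi_\pm(v)=\int_0^v\lambda_\pm$, $\Phi=\Phi_++\Phi_-$, and
\[
R=\Phi_-(U)-\Pi,\qquad S=\Phi_+(U)+\Pi .
\]
Then $R+S=\Phi(U)$ and $\Phi'=2\sigma$. Since $\lambda_+\lambda_-=f'/\kappa$ and $\lambda_--\lambda_+=\gamma/\kappa$, the equations $\Pi_t=U_\xi$ and $f(U)_t+\gamma U_\xi=\kappa\Pi_\xi$ are equivalent to
\[
R_\xi+\lambda_+(U)R_t=0,\qquad -S_\xi+\lambda_-(U)S_t=0 .
\]
We first replace the velocity of the leader by a smooth nondecreasing function $\varrho$, with $\varrho=0$ for $t\le0$ and $\varrho=1$ for $t\ge t_0$. Here $t_0<\inf\lambda_+$. The boundary conditions become
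\[
R=\Phi(\varrho(t))-S\quad\text{at }\xi=0,\qquad S=\Phi_+(\Phi_-^{-1}(R))\quad\text{at }\xi=1 .
\]
We use the following standard result \cite{LY}. Consider a diagonal hyperbolic system with $C^2$ nonvanishing speeds, $C^2$ boundary conditions that give the incoming variables in terms of $t$ and the outgoing ones, and compatible $C^1$ initial data. It has a unique local $C^1$ solution, which continues as long as its $C^1$ norm stays bounded.

\emph{Range.} A \emph{ray} is a characteristic continued by reflection at the two ends. Its pieces between reflections are its \emph{legs}. We trace each ray backwards until it meets $t=0$ or the segment $\Sigma=\{\xi=0,\ t\le t_0\}$. On $\Sigma$ we have $S=0$, so $0\le R\le\Phi(1)=\Phi_-(U_1)$. The bounds
\[
0\le R\le\Phi_-(U_1),\qquad 0\le S\le\Phi_+(U_1)
\]
are preserved by both reflections. Hence they hold everywhere, $0\le U\le U_1$, and $\Pi$ is bounded. It follows that $t-\lambda_+(0)\xi$ is nondecreasing along rays, so $R=S=0$ for $t\le\lambda_+(0)\xi$.

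\emph{Derivatives.} Along a forward leg, $2\sigma\,dU/d\xi=dS/d\xi=2\sigma S_t$. The variational equation of the characteristic shows that $R_t$ is differentiable along it, with
\[
\frac{dR_t}{d\xi}=-\sigma'U_tR_t=-\frac{\sigma'}{2\sigma}(R_t+S_t)R_t .
\]
Backward legs are symmetric. Put $\zeta=\sqrt\sigma R_t$ on forward legs and $\zeta=\sqrt\sigma S_t$ on backward legs. On every leg we obtain
\[
\frac{d\zeta}{|d\xi|}=-\Lambda(U)\zeta^2 .
\]
A reflection at $\xi=1$ multiplies $\zeta$ by $r(U)\in(0,\bar r]$, where $\bar r=r(2)$. A reflection at $\xi=0$ after time $t_0$ multiplies it by $-1$. Rays that start at $t=0$ carry $\zeta=0$, and rays from $\Sigma$ start with $\zeta=2\sigma^{3/2}\varrho'\ge0$.

Consider a ray with $\zeta\ne0$, and put $I=1/|\zeta|$, $\Lambda_0=\min\Lambda$ and $\Lambda_1=\max\Lambda$. On successive legs the signs of $\zeta$ are $+,+,-,-$, repeated with period four. Where $\zeta>0$, $I$ grows at a rate of at least $\Lambda_0$. Where $\zeta<0$, it decreases at a rate of at most $\Lambda_1$. If a period starts with $I=I_0$, then on its four legs $I$ is bounded below by
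\[
I_0+\Lambda_0\xi,\qquad \frac{I_0+\Lambda_0}{\bar r},\qquad \frac{I_0+\Lambda_0}{\bar r}+\Lambda_0-\Lambda_1\ \ge\ \frac{I_0}{\bar r}+\Lambda_0,\qquad \frac{I_0}{\bar r^2}+\frac{\Lambda_0}{\bar r}-\Lambda_1 .
\]
Here we used $\Lambda_0/\bar r>\Lambda_1$, which is (\ref{eq:noshock}) and implies $\bar r<1$. Hence $|\zeta|\le C\bar r^{\,n/2}$ on the $n$th leg for $n\ge2$. On the first leg $\zeta$ is positive and decreasing. So the $C^1$ norm stays bounded and the solution is global.

On the first leg we also have $\zeta\le1/(\Lambda_0\xi)$ and $t\le t_0+\lambda_+(2)\xi$. Each leg lasts at most $\lambda_-(2)$. Therefore
\[
|\zeta|\le Ct^{-1}e^{-ct},\qquad \zeta\ge-Ce^{-ct}\qquad(t\ge2t_0),
\]
with constants independent of $t_0$. Since $2\sigma U_t=R_t+S_t$, this gives (\ref{eq:pdebounds}) for $t\ge2t_0$.

Without (\ref{eq:noshock}), we still have $I\ge\Lambda_0$ on the second leg and $I\ge2\Lambda_0$ at its end. So $I\ge\Lambda_0$ on the third leg as long as $\xi\le\Lambda_0/\Lambda_1$. No ray from $\Sigma$ gets further before time $2\sigma(0)+\lambda_+(0)\Lambda_0/\Lambda_1$, and the same bounds hold until then.

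\emph{Limit.} By the Arzel\`a--Ascoli theorem, the solutions converge locally uniformly in $t>0$ along a sequence $t_0\to0$. The equations in conservation form, the boundary conditions and the bounds pass to the limit. The characteristics converge too, so $R$ and $S$ remain constant along them. Put $Z=t+\int_0^\xi\Pi$.

Finally, follow a ray from $(1,t)$ to its next return $(1,t')$. The boundary conditions give
\[
\Phi_-(U(1,t'))=\Phi(1)-\Phi_+(U(1,t)),
\]
which is the recursion (\ref{eq:plateau}). The map $t\mapsto t'$ is continuous and strictly increasing, and $t'\ge t+2\sigma(0)$. The images of $(0,\lambda_+(0)]$ under its iterates are the required intervals.
\end{proof}

\section{Transients in the path system}

The solutions of (\ref{eq:wave}) are not smooth enough for Lemma~\ref{lem:res}. We therefore average them over a time $\ell\ge1$:
\[
G^\ell(\xi,t)=\int G(\xi,t+\ell s)\chi(s)\,ds,\qquad \chi\in C_c^\infty(1,2),\quad \int\chi=1 .
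\]
This preserves boundary conditions that are linear and independent of time.

\subsection{Linear friction}

\begin{theo}\label{thm:lin}
Let the platoon be admissible, with $\beta>0$, $N\ge2$ and $f_i(v)=a_iv$. Let $f(v)=av$ with $a\in[a_*,K]$, for instance the mean of the $a_i$, and let $Z$ be given by (\ref{eq:Zlin}). Then the transient satisfies
\begin{equation}
c\sqrt{N/\Delta}\ \le\ \sup_{t\ge0}\max_i|x_i(t)-Z(i,t)|\ \le\ C\sqrt{N\Delta}.
\label{eq:linbound}
\end{equation}
If $N\to\infty$ and $\Delta=o(N)$, then for each fixed $k$
\begin{equation}
A_k=\frac N{c_+}\Big(\frac{|c_-|}{c_+}\Big)^{k-1}+O(\sqrt{N\Delta}),\qquad T=N\Big(\frac1{c_+}+\frac1{|c_-|}\Big)+O(\sqrt{N\Delta}).
\label{eq:formulas}
\end{equation}
For $\beta=0$, the upper bound in (\ref{eq:linbound}) holds on $t\le LN$ with $C$ depending on $L$, and (\ref{eq:formulas}) remains true.
\end{theo}

\begin{proof}
Put $\ell=\sqrt{N\Delta}$, so that $\Delta\le C\ell$ and $\ell\le CN$. Choose $\chi$ with $\int s\chi(s)\,ds=0$, and let $Y=Z-t$. By (\ref{eq:Zlin}), $Y^\ell$ is a smooth solution of
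\[
aY_{tt}+\gamma Y_{\xi t}=\kappa Y_{\xi\xi},\qquad Y(0,t)=Y_\xi(N,t)=0 .
\]
Let $\mathcal F(t)$ be the set of $\xi$ crossed by a corner of $Z$ during $[t,t+2\ell]$. It consists of at most $C$ intervals of length at most $C\ell$, and $\mathcal F(0)\subset[0,C\ell]$. Outside $\mathcal F(t)$, the function $Y^\ell$ equals $Y$ and is locally affine. Everywhere,
\begin{equation}
|Y^\ell-Y|\le C\ell,\qquad |\nabla Y^\ell|\le C,\qquad |\nabla^jY^\ell|\le C\ell^{1-j}r^{t/T_*}\quad(j=2,3).
\label{eq:Yl}
\end{equation}
For $\beta>0$ we have $\int_0^\infty r^{t/T_*}dt\le CN$. For $\beta=0$ the same bound holds for the integral over $[0,LN]$. Let $E_i=x_i-Z(i,t)=y_i-Y(i,t)$.

\emph{Spacings.} Apply Lemma~\ref{lem:res} with $V=Y^\ell_t$ and $\Pi=Y^\ell_\xi$. Then $\psi=0$, and the residual has at most $C\ell$ nonzero entries. Hence
\[
\int\|e\|\le CN\Delta\,\ell^{-3/2}=C\ell^{1/2}.
\]
The entries of $X(0)$ are bounded and vanish for $i>C\ell$, so $H(0)\le C\ell$. Lemma~\ref{lem:energy} gives
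\begin{equation}
|p-P|^2+\int\|\dot v-\dot V\|^2\le C\ell .
\label{eq:first}
\end{equation}
The numbers $P_i-Y(i,t)+Y(i-1,t)$ are bounded, and they vanish unless $i$ is within distance $1$ of $\mathcal F(t)$. Therefore $|DE|\le C\ell^{1/2}$.

\emph{Positions.} Put
\[
\tilde p_i(t)=\kappa^{-1}\sump_{j\ge i}a_j+\int_0^tp_i .
\]
The pair $(\tilde p,y)$ also solves (\ref{eq:path}). Indeed $\dot{\tilde p}=Dy$, and the left side of the second equation is constant in time with initial value $-a_i+a_i=0$. We compare this solution with the pair that Lemma~\ref{lem:res} builds from
\[
V=Y^\ell,\qquad \Pi(\xi,t)=-\kappa^{-1}\int_\xi^N\big(aY^\ell_t+\gamma Y^\ell_\xi\big).
\]
The equation for $Y^\ell$ gives $\Pi_t=V_\xi$, and again $\psi=0$. Now $\int\|e\|\le CN\Delta\,\ell^{-1/2}=C\ell^{3/2}$. For $i>C\ell$ we have $V_i(0)=0$, $\dot V_i(0)=-1$ and
\[
\kappa P_i(0)=a(N-i+\tfrac12)+B_i=\kappa\tilde p_i(0),
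\]
so these entries of $X(0)$ vanish. The other entries are $O(\ell+\Delta)=O(\ell)$. Thus $H(0)\le C\ell^3$, and Lemma~\ref{lem:energy} together with (\ref{eq:Yl}) gives $|E|\le C\ell^{3/2}$. Since $E_0=0$,
\[
E_i^2=\sum_{j\le i}(E_j+E_{j-1})(DE)_j\le2|E|\,|DE|\le C\ell^2 .
\]
This is the upper bound.

\emph{Lower bound.} By (\ref{eq:first}) and (\ref{eq:Yl}), $\int\|\dot v\|^2\le C\ell+CN/\ell\le C\ell$. So some $i\in[N/3,2N/3]$ has $\int\ddot x_i^2\le C\ell/N$. Take second differences in time at $t=\lambda_+i$ with step $h=cN/\ell$. For small $c$, the second difference of $Z(i,\cdot)$ equals $h$. That of $x_i$ is at most $Ch^{3/2}(\ell/N)^{1/2}\le h/2$. Hence $\sup_t|E_i|\ge h/8$, and $N/\ell=\sqrt{N/\Delta}$.

\emph{Amplitudes and half-period.} By (\ref{eq:Zlin}), $t-Z(N,t)$ is piecewise linear with successive slopes $1,-r,r^2,\dots$. It vanishes at the multiples of $T_*$, and its extreme value on $[(k-1)T_*,kT_*]$ is $(-r)^{k-1}\lambda_+N$. Thus (\ref{eq:formulas}) follows from the upper bound, once we know that $x_0-x_N$ has no zero in an interval $(0,cN]$.

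To see this, let $n_j=\max_{i\ge j}(|x_i|+|\dot x_i|+|u_i|)$, with $u_0=0$. By (\ref{eq:model}), $n_j(t)\le C\int_0^tn_{j-1}$ for $j\ge1$, and $n_0(t)\le e^{Ct}$. Hence $|\dot x_N(t)|\le e^{Ct}(Ct)^N/N!<1$ for $t\le cN$.
\end{proof}

Under the hypotheses of \cite[Thm.~6]{HMV}, Lemma~\ref{lem:sharp} forces $\beta\ge0$. The platoon is then admissible for large $N$, and $\Delta=1$. So Theorem~\ref{thm:lin} contains that result and uses neither conjecture. In this case the relative error in (\ref{eq:formulas}) is $O(N^{-1/2})$, the rate observed numerically for the amplitudes of double integrators in \cite{CHV}. The masses do not appear in the limit.

\subsection{Convex friction}

\begin{theo}\label{thm:nonlin}
Let the platoon be admissible, and let every $f_i$ be convex on $\mathbb R$. Let $f$ satisfy (\ref{eq:fconv}), and let $Z$ be the solution of (\ref{eq:wave}) given by Lemma~\ref{lem:pde}. Then the transient satisfies
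\begin{equation}
\max_i|x_i(t)-Z(i,t)|\le CN^{2/3}\Delta^{1/3},\qquad \frac1N\sum_{i=1}^N\big(\dot x_i(t)-Z_t(i,t)\big)^2\le C\Big(\frac\Delta N\Big)^{2/3}
\label{eq:nonlin}
\end{equation}
for $0<t\le N(1/c_+(0)+1/|c_-(0)|)$. If (\ref{eq:noshock}) holds, then (\ref{eq:nonlin}) holds for all $t>0$ with $C$ independent of $t$.
\end{theo}

\begin{proof}
Put $\ell=N^{1/3}\Delta^{2/3}$, so that $\Delta\le C\ell$, and write $\hat t=t+\ell$. Assume first (\ref{eq:noshock}). Choose $\chi\ge0$. With $U,\Pi$ as in Lemma~\ref{lem:pde}, we apply Lemma~\ref{lem:res} to $V=U^\ell-1$ and $\Pi^\ell$. We have $|V|\le1$, the boundary conditions hold, and
\[
V_\xi=\Pi^\ell_t,\qquad \kappa\Pi^\ell_\xi=\big(f(U)^\ell\big)_t+\gamma\Pi^\ell_t .
\]
So in each second derivative, one differentiation can be moved onto $\chi$. By (\ref{eq:pdebounds}),
\[
|\nabla V|\le\frac C{\hat t}\,e^{-ct/N},\qquad |\nabla^2V|+|\nabla^2\Pi^\ell|\le\frac C{\ell\,\hat t}\,e^{-ct/N},\qquad V_t\ge-\frac CN\,e^{-ct/N}.
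\]
In particular $\int_0^\infty\omega\le C$ in Lemma~\ref{lem:energy}. Next,
\[
\psi(\xi,t)=\int\big[f'(U^\ell(\xi,t))-f'(U(\xi,t+\ell s))\big]\,U_t(\xi,t+\ell s)\,\chi(s)\,ds .
\]
On $[t+\ell,t+2\ell]$ the function $U(\xi,\cdot)$ varies by at most $C\ell/\hat t$. Hence $|\psi|\le C\ell/\hat t^{\,2}$.

For $\xi>C\hat t$ we have $V=-1$ and $\Pi^\ell=0$. The residual therefore has at most $C\hat t$ nonzero entries, and
\[
\int_0^\infty\|e\|\le C\int_0^\infty\Big(\frac{\ell}{\hat t^{\,3/2}}+\frac{\Delta\,e^{-ct/N}}{\ell\,\hat t^{\,1/2}}\Big)dt\le C\Big(\ell^{1/2}+\frac{\Delta\sqrt N}{\ell}\Big)\le C\ell^{1/2}.
\]
The entries of $X(0)$ are bounded and vanish for $i>C\ell$, so $H(0)\le C\ell$. Lemma~\ref{lem:energy} gives $\|X(t)\|^2\le C\ell$ for all $t$.

We now remove the averaging and the correction. Use boundedness for $t\le\ell$, the bound (\ref{eq:pdebounds}) for $t\ge\ell$, and $\Delta\le C\ell$. This gives
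\[
\Big|P_i-\int_{i-1}^i\Pi(\xi,t)\,d\xi\Big|+|1+V_i-U(i,t)|\le C\ell/\hat t .
\]
The left side vanishes for $i>C\hat t$, so its squares sum to at most $C\ell$. With $E_i=x_i-Z(i,t)$ we conclude that $|DE|^2+|\dot E|^2\le C\ell$. This is the second bound in (\ref{eq:nonlin}). The first follows from $|E_i|\le\sqrt N\,|DE|$.

Without (\ref{eq:noshock}), the same proof works for $t\le2\sigma(0)N$ provided that $2\ell\le cN$, with $c$ from Lemma~\ref{lem:pde}. If $2\ell>cN$, then $\Delta$ is of order $N$ and (\ref{eq:nonlin}) follows from Theorem~\ref{thm:stab}.
\end{proof}

Under (\ref{eq:noshock}) and for $\Delta=o(N)$, the rescaled orbit of the last vehicle thus converges uniformly to a curve that contains straight pieces with slopes $U_0,U_1,U_2,\dots$. For linear friction the recursion (\ref{eq:plateau}) would read $U_{k+1}-1=-(|c_-|/c_+)(U_k-1)$. It is therefore the nonlinear counterpart of the attenuation law in (\ref{eq:HMV}).

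\section{Robustness of the optimized controller}

The controller recommended in \cite{HMV} for $a=2$ has $g_x=6.2$, $g_v=10$, $\rho_v=0.4$ and $\vartheta=0$. Here $a_c=0.62+0.2\sqrt{20}\approx1.514$, and (R2) holds as soon as $a_*\ge0.76$. By Theorem~\ref{thm:stab}, this controller gives flock stability for any vehicles that satisfy (\ref{eq:standing}) with $a_*>a_c$, in any order. By Lemma~\ref{lem:sharp}, it fails to do so for the uniform platoon with $a<a_c$. This proves that the transition seen near $a=1.514$ in the simulations of \cite{HMV} lies exactly at $a_c$.

Now add drag, $f_i(v)=a_iv+q_iv_+^2$, with average law $f(v)=2v+qv^2$ on $[0,2]$. Since $f''$ is constant, (\ref{eq:noshock}) becomes
\[
r(2)\big(\sigma(2)/\sigma(0)\big)^{5/2}<1 .
\]
The left side increases with $q$ and is about $0.96$ at $q=1/3$. So Theorem~\ref{thm:nonlin} describes the whole transient for $0<q\le1/3$.

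\section{Conclusion}

The wave description of the transient needs neither the conjectures about the circle nor identical vehicles. For admissible platoons with linear friction and discrepancy $o(N)$, it holds with the mean friction. For convex friction with a smooth, strongly convex average, it holds with a quasilinear wave equation during the first round trip, and for all time under (\ref{eq:noshock}). The velocity asymmetry then has a second role: by weakening each reflection, it keeps compression waves from steepening into shocks.

Three questions remain open. We do not treat the wave limit after a shock has formed. Theorem~\ref{thm:nonlin} uses convexity at negative velocities, so it covers the drag $v_+^2$ but not $v|v|$, for which we prove only Theorem~\ref{thm:stab}. Finally, we have shown the error bounds to be of the exact order only for linear friction with $\beta>0$ and bounded discrepancy.

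\end{document}
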